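\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Random duality as an algorithm: $O(\log 1/\epsilon)$ parallel rounds for convex programs with Gaussian constraints, for $\epsilon\ge N^{-c}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

We consider minimizing an arbitrary closed convex function under Gaussian linear equalities and inequalities. Random duality predicts the optimal value of such a program from a simpler auxiliary one. We show that it also produces an approximate solution in few parallel rounds. Let $N$ be the size of the constraint matrix, let its entries have variance $1/N$, and suppose that a primal-dual solution of norm at most one exists. Then $O(\log 1/\epsilon)$ rounds find, with high probability, an $\epsilon$-feasible and $\epsilon$-optimal point. A round consists of polynomially many simultaneous proximal evaluations and of linear algebra of polylogarithmic depth. The result holds for all $\epsilon\ge N^{-c}$, where $c>0$ is a small absolute constant. It requires no smoothness, separability, barrier or nondegeneracy. If the Gaussian matrix is replaced by the identity, the corresponding saddle point problem needs $\Omega(\epsilon^{-2/3})$ rounds. The method extends to Lipschitz non-convex objectives on the sphere whose auxiliary program has a stable Lipschitz solution that can be evaluated.

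\vspace*{0.2in}\noindent{\bf Index Terms: Linear constraints; random duality; parallel complexity; message passing}.

\section{Introduction}

Our subject is the linearly constrained program
\begin{eqnarray}
\min_{x\in\R^n} & & f(x)\nonumber\\
\mbox{subject to} & & Ax=a\nonumber\\
& & Bx\le b.\label{eq:prog}
\end{eqnarray}
The function $f$ and the vectors $a,b$ are deterministic. The matrices $A$ and $B$ have $m_1$ and $m_2$ rows. Put $m=m_1+m_2$ and $N=\max(m,n)+1$. All entries of $A$ and $B$ are independent centered normals of variance $1/N$, so that the matrices have norm $O(1)$.

Stojnic \cite{Sto} showed that Gordon's inequality \cite{Gor}, applied to both sides of a strong duality, determines the typical value of (\ref{eq:prog}) from an auxiliary program with a single random constraint. This principle is now widely used as the convex Gaussian min-max theorem \cite{TOH}. In \cite{Sto} it is also suggested, informally, that the reach of the principle roughly matches computational tractability. That raises a question about the two programs themselves. They have asymptotically the same value; are they also about equally hard to solve?

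For convex $f$ the auxiliary program amounts to tuning a few scalars and evaluating, at a Gaussian point, the proximal map
\[
h\mapsto\arg\min_x\Big(f(x)+\frac{t}{2}\|x\|^2-\ip{h}{x}\Big),\qquad t>0 .
\]
We therefore give an algorithm access to $f$ through this map only. A \emph{round} is a batch of polynomially many simultaneous evaluations, followed by a computation of polynomial size and depth $O(\log^2N)$. We use real arithmetic with comparisons, square roots and Gaussian sampling.

Our main result is the following (Theorem \ref{thm:convex}). Let $f$ be any closed convex function, and suppose that (\ref{eq:prog}) has a primal-dual solution of norm at most one. For $N^{-c}\le\epsilon\le1/2$, with high probability, $O(\log1/\epsilon)$ rounds suffice for accuracy $\epsilon$ in both the constraints and the objective. All constants are absolute. The same holds for every convex-concave saddle point problem with Gaussian bilinear coupling and a solution of norm at most one. Standard proximal methods guarantee $O(1/\epsilon)$ iterations \cite{CP}. Without randomness a power of $1/\epsilon$ is unavoidable, even in parallel (Theorem \ref{thm:lower}).

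The idea is short. Approximate message passing (AMP) approaches the solution along a scalar recursion of the form $q\mapsto\Psi(q)$, where $\Psi$ is a power series with nonnegative coefficients. Convexity forces the slope of $\Psi$ at the fixed point to be at most one. It can equal one, and then the recursion is slow. Newton's method for $q=\Psi(q)$, however, at least halves the error at every step. We realize a Newton step in $\R^N$. One round replaces the proximal map by its best affine approximation under the remaining Gaussian uncertainty. A long run of AMP with an affine map is then only linear algebra.

We mention the work closest to ours. AMP and its analysis by Gaussian conditioning come from \cite{DMM,Bol,BM}. Non-separable maps are treated in \cite{BMN}, and polynomially long runs with separable maps in \cite{LW}. In \cite{VDR}, AMP is shown to attain Gordon's bound for separable non-convex problems under a stability condition. The behavior of Newton's method on scalar systems with positive coefficients is known from branching processes \cite{EKL,ESY}. Gaussian smoothing is a standard tool in parallel convex optimization \cite{DBW,BJL}, where the high-dimensional guarantees are polynomial in $1/\epsilon$. Average-case bounds for random linear programs \cite{Ye,AJPY,Xio} reach much higher accuracy than we do, with a number of iterations polynomial in the dimension. We know of no earlier logarithmic bound that holds for all convex objectives.

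In Section \ref{sec:fixed} we solve a general class of random fixed point equations, without any convexity. In Section \ref{sec:programs} we apply this to convex and to non-convex programs. Section \ref{sec:example} gives an example showing that the randomness is needed, and Section \ref{sec:conc} concludes.

\section{Random fixed point equations}\label{sec:fixed}

In this section $G$ is an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. A \emph{Gaussian vector}, denoted $\xi$, has law $\mathcal N(0,I_N/N)$. Vectors in $\R^{2N}$ are pairs $z=(z_1,z_2)$, and $i'=3-i$ is the side opposite to $i\in\{1,2\}$. A pair of scalars $\chi$ acts by $\chi z=(\chi_1z_1,\chi_2z_2)$. We define the skew-symmetric matrix $S=S(G)$ by
\[
Sz=(-G^Tz_2,\;Gz_1).
\]
Given a map $F(h)=(F_1(h_1),F_2(h_2))$, we want to solve $h=(S+\chi)F(h)$ approximately.

The letter $C$ denotes absolute constants, and $c>0$ is a small absolute constant that is fixed last. The accuracy is governed by an integer $L$ with $C\le L\le N^c$. We set
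\begin{equation}\label{eq:par}
\theta=L^{-8},\quad\rho=L^{-20},\quad\kappa=L^{-40},\quad K=L^9,\quad T=\lceil15\log_2L\rceil .
\end{equation}
We write $u\approx w$ if $\|u-w\|\le L^CN^{-1/4}$. For small $c$ such an error is below every fixed power of $1/L$ that we use.

By Gaussian concentration, an $L^C$-Lipschitz real function of independent Gaussian vectors is $\approx$ its mean. By polarization, the same is true of the inner product of two $L^C$-Lipschitz vector functions with second moments at most $L^C$. Also $\|G\|\le3$. Each estimate of this kind fails with probability at most $e^{-\sqrt N/C}$, and we use fewer than $e^{N^{1/4}}$ of them. They therefore hold together with \emph{overwhelming probability}, which here means at least $1-e^{-N^c}$.

We first handle affine maps, and then reduce general maps to a few affine ones.

\subsection{Linear strategy}

We will need the following result of Bandeira, Boedihardjo and van Handel.

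\begin{lemma}[\cite{BBH}]\label{lem:free}
Let $X=X_0+\sum_jg_jX_j$, where the $X_j$ are Hermitian $d\times d$ matrices and the $g_j$ are independent standard normals. Let $X_{\rm free}=X_0\otimes1+\sum_jX_j\otimes s_j$, where $(s_j)$ is a free semicircular family. Put $\sigma^2=\|\sum_{j\ge1}X_j^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C(\sqrt{v\sigma}(\log d)^{3/4}+vt)$ of the spectrum of $X_{\rm free}$.
\end{lemma}

Let $r\in\R^{2N}$ and $R=\diag(R_1,R_2)$ be deterministic. Put $a_i=\|R_i\|_F^2/N$ and $\beta_{i'}=\tr R_i/N$, and assume
\begin{equation}\label{eq:linhyp}
\|r\|\le10L,\qquad\|R\|\le10L,\qquad a_1a_2\le1-\theta .
\end{equation}
Let $\omega_i^k$ be independent Gaussian vectors. Starting from $v^0=d^{-1}=0$, consider
\begin{equation}\label{eq:rec}
d^k=r+Rv^k+\kappa\omega^k,\qquad v^{k+1}=Sd^k+\beta d^{k-1},\qquad 0\le k\le K .
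\end{equation}
We compare (\ref{eq:rec}) with its \emph{Gaussian model}. In the model, $(\tilde v_1^k)$ and $(\tilde v_2^k)$ are centered Gaussian sequences with i.i.d.\ coordinates. They are independent of each other and of $\omega$. Their law is defined recursively by $\tilde v^0=\tilde d^{-1}=0$ and
\begin{equation}\label{eq:model}
\tilde d^k=r+R\tilde v^k+\kappa\omega^k,\qquad
\E\ip{\tilde v_{i'}^{k+1}}{\tilde v_{i'}^{l+1}}=\E\ip{\tilde d_i^k}{\tilde d_i^l}=:(\Gamma_i)_{kl}.
\end{equation}
Note that $\Gamma_i\succeq\kappa^2I$. From (\ref{eq:model}) we get
\begin{align*}
\E\|\tilde v_{i'}^{k+1}\|^2=\E\|\tilde d_i^k\|^2&=\|r_i\|^2+a_i\E\|\tilde v_i^k\|^2+\kappa^2,\\
\E\|\tilde v_{i'}^{k+1}-\tilde v_{i'}^k\|^2=\E\|\tilde d_i^k-\tilde d_i^{k-1}\|^2&=a_i\E\|\tilde v_i^k-\tilde v_i^{k-1}\|^2+2\kappa^2\qquad(k\ge1).
\end{align*}
Two steps of either recursion contract by $a_1a_2\le1-\theta$. Hence the first quantity is at most $CL^{12}$ for all $k$, and the second is at most $C\kappa^2L^{10}$ at $k=K$.

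\paragraph{The model nearly satisfies the recursion.}
We use the conditioning of \cite{Bol}. Let $\Gamma_i=\Lambda_i^T\Lambda_i$ be the Cholesky factorization, with $\Lambda_i$ upper triangular. We construct Gaussian vectors $\xi_i^0,\dots,\xi_i^K$ from $G$ and put $\tilde v_{i'}^{k+1}=\sum_{j\le k}(\Lambda_i)_{jk}\xi_{i'}^j$.

Once $\omega$ and $\xi^0,\dots,\xi^{k-1}$ are known, so are $\tilde d_i^0,\dots,\tilde d_i^k$. Let $q_i^0,\dots,q_i^k$ be their Gram--Schmidt orthonormalization. Let $\xi_2^k$ be $Gq_1^k$ with its components along $q_2^0,\dots,q_2^{k-1}$ replaced by new $\mathcal N(0,1/N)$ variables. Let $\xi_1^k$ be $-G^Tq_2^k$ with its components along $q_1^0,\dots,q_1^k$ replaced in the same way. Each step reads a part of $G$ orthogonal to everything read before. So the $\xi_i^k$ are independent Gaussian vectors, independent of $\omega$.

By construction,
\[
\ip{q_2^j}{Gq_1^k}=-\ip{\xi_1^j}{q_1^k}\quad(j<k),\qquad
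\ip{q_1^j}{-G^Tq_2^k}=-\ip{\xi_2^j}{q_2^k}\quad(j\le k).
\]
For the other values of $j$ the right-hand sides are $\mathcal N(0,1/N)$, hence $\approx0$. So are the replaced components. Collect the vectors $q_i^k$, $\xi_i^k$ and $\tilde d_i^k$ as the columns of $Q_i$, $\Xi_i$ and $D_i$. Then
\begin{equation}\label{eq:GQ}
GQ_1\approx\Xi_2-Q_2\Xi_1^TQ_1,\qquad -G^TQ_2\approx\Xi_1-Q_1\Xi_2^TQ_2 .
\end{equation}
Concentration gives $D_i^TD_i\approx\Gamma_i$. The Cholesky factor is $L^C$-Lipschitz on matrices of order $K+1$ with spectrum in $[L^{-C},L^C]$, so $D_i\approx Q_i\Lambda_i$. Concentration also shows that column $k$ of $\Xi_i^TD_i$ is $\approx$ its mean. That mean is $\beta_{i'}$ times column $k-1$ of $\Lambda_{i'}$, and is zero for $k=0$. Multiplying the two relations in (\ref{eq:GQ}) on the right by $\Lambda_1$ and $\Lambda_2$, we obtain
\begin{equation}\label{eq:resid}
e^k:=S\tilde d^k+\beta\tilde d^{k-1}-\tilde v^{k+1}\approx0,\qquad0\le k\le K .
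\end{equation}

\paragraph{The recursion is stable.}
Put $P(\lambda)=I-\lambda SR-\lambda^2\beta R$. We claim that
\begin{equation}\label{eq:stable}
\|P(\lambda)^{-1}\|\le L^C\qquad\mbox{for all complex }|\lambda|\le1 .
\end{equation}
Write $S=\sum_jg_jS_j$, with one term for each entry of $G$. Realize $s_j=\ell_j+\ell_j^*$ by creation operators on the full Fock space, so that $\ell_j^*\ell_k=\delta_{jk}$. Put $M=\sum_jS_j\otimes\ell_j$. Since $S_j^T=-S_j$, we have $S_{\rm free}=M-M^*$. For $W=\diag(W_1,W_2)$,
\[
M^*WM=\E\,S^TWS=\diag\Big(\frac{\tr W_2}{N}I,\;\frac{\tr W_1}{N}I\Big).
\]
Thus $M$ is an isometry and $M^*RM=\beta$. Consequently
\[
P_{\rm free}(\lambda)=(I+\lambda M^*R)(I-\lambda MR).
\]
Applying the formula for $M^*WM$ twice gives $\|(RM)^2\|^2=\|(R^TM)^2\|^2=a_1a_2\le1-\theta$. By Neumann series, both factors have inverses of norm at most $L^C$.

Now apply Lemma \ref{lem:free} to the Hermitian dilation of $P(\lambda)$, with $t=N^{1/4}$. Here $\sigma\le CL$ and $v\le CL/\sqrt N$, so the deviation is at most $CLN^{-1/4}\log N$. This proves (\ref{eq:stable}) for each fixed $\lambda$. Since $P$ is $CL^2$-Lipschitz in $\lambda$, a net of mesh $1/N$ proves it on the whole disc.

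The differences $\Delta^k=v^k-\tilde v^k$ satisfy $\Delta^{k+1}=SR\Delta^k+\beta R\Delta^{k-1}+e^k$, with $\Delta^0=\Delta^{-1}=0$. They are therefore the first Taylor coefficients of $P(\lambda)^{-1}\sum_ke^k\lambda^{k+1}$. By (\ref{eq:resid}), (\ref{eq:stable}) and Cauchy's estimate, $\Delta^k\approx0$. We record the outcome.

\begin{lemma}\label{lem:lin}
Assume (\ref{eq:linhyp}). The recursion (\ref{eq:rec}) can be coupled with its Gaussian model so that, with overwhelming probability, $v^k\approx\tilde v^k$ and $d^k\approx\tilde d^k$ for all $k$. Moreover, all these vectors have norm at most $CL^6$, the Gram matrix of $d_i^0,\dots,d_i^K$ is $\approx\Gamma_i\succeq\kappa^2I$, and
\begin{equation}\label{eq:linfix}
\|v^K-(S+\beta)d^K\|\le C\kappa L^6,\qquad\big|\,\|v_{i'}^K\|^2-\|d_i^K\|^2\big|\le C\kappa L^{11}.
\end{equation}
\end{lemma}
\begin{proof}
The coupling was constructed above. The rest follows from concentration in the model. For (\ref{eq:linfix}), use $\|v^{K+1}-v^K\|+\|d^K-d^{K-1}\|\le C\kappa L^5$ and $\|v_{i'}^{K+1}\|^2\approx\|d_i^K\|^2$.
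\end{proof}

\subsection{Newton strategy}

Let $F_1,F_2:\R^N\to\R^N$ be deterministic $L$-Lipschitz maps with $\|F_i(0)\|\le L$. Suppose that we are given $\sigma_i\in[1/L,L]$ and $\chi_i\in\R$ that nearly solve the scalar equations of the random dual,
\begin{equation}\label{eq:dual}
\big|\sigma_{i'}^2-\E\|F_i(\sigma_i\xi)\|^2\big|\le L^{-21},\qquad
\Big|\chi_{i'}-\frac1N\E\tr\nabla F_i(\sigma_i\xi)\Big|\le L^{-21}.
\end{equation}
Suppose also that this solution is stable, possibly only marginally:
\begin{equation}\label{eq:AT}
\mathcal E_1\mathcal E_2\le1,\qquad\mbox{where }\ \mathcal E_i=\frac1N\E\|\nabla F_i(\sigma_i\xi)\|_F^2 .
\end{equation}

We first create a little room in both conditions. Draw uniformly random unit vectors $o_i$ and put
\[
H_i=\sqrt{1-\theta}\,F_i+\sqrt{\theta\sigma_{i'}^2-\rho}\;o_i .
\]
We have $\ip{o_i}{\E F_i(\sigma_i\xi)}\approx0$, and from now on the $o_i$ are fixed. Define
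\[
\bar H_i(u,\tau)=\E H_i(u+\tau\xi),\qquad J_i(u,\tau)=\E\nabla H_i(u+\tau\xi)=\frac N\tau\E\big[(H_i(u+\tau\xi)-H_i(u))\xi^T\big].
\]
Let $c_{ik}$ be the squared $L^2$ norm of the degree $k$ Hermite component of $H_i(\sigma_i\xi)$. Put $\Psi_i(q)=\sum_kc_{ik}(q/\sigma_i^2)^k$ for $0\le q\le\sigma_i^2$. The Hermite expansion gives, whenever $q+\tau^2=\sigma_i^2$,
\begin{equation}\label{eq:hermite}
\E\|\bar H_i(\sqrt q\,\xi,\tau)\|^2=\Psi_i(q),\qquad\frac1N\E\|J_i(\sqrt q\,\xi,\tau)\|_F^2=\Psi_i'(q).
\end{equation}
At the right endpoint,
\begin{equation}\label{eq:end}
|\Psi_i(\sigma_i^2)-(\sigma_{i'}^2-\rho)|\le\rho/4,\qquad\Psi_i'(\sigma_i^2)=(1-\theta)\mathcal E_i .
\end{equation}

\paragraph{The algorithm.}
Start from $h=z=0$. In round $s=1,\dots,T$ do the following.
\begin{enumerate}
\item Put $q_i=\|h_i\|^2$ and $\tau_i^2=\sigma_i^2-q_i$. By sampling, compute estimates $\bar z_i$ of $\bar H_i(h_i,\tau_i)$ and $R_i$ of $J_i(h_i,\tau_i)$, with Euclidean and Frobenius errors at most $1/N$. Put $r=\bar z-z$ and $\beta_{i'}=\tr R_i/N$.
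\item Let $P_i$ be the orthogonal projection onto the span of all vectors $d_i^k$ of earlier rounds. Draw an independent copy $Z$ of $G$ and put $G_s=Z+P_2^\perp(G-Z)P_1^\perp$.
\item Run (\ref{eq:rec}) with the matrix $S(G_s)$ and new noise $\omega$.
\item Replace $h$ by $h+v^K$ and $z$ by $\bar z+Rv^K$.
\end{enumerate}
The output is $h$. The algorithm gives up if, in some round, $\tau_i^2<\rho/2$ or (\ref{eq:linhyp}) fails.

Step 1 takes $N^C$ simultaneous evaluations of $F$. The recursion in Step 3 is affine with fixed coefficients, so parallel prefix computes all its iterates with $O(\log K)$ layers of matrix products. The projections have depth $O(\log^2N)$ by \cite{Csa}. Each pass is therefore a round in our sense. The purpose of Step 2 is to keep errors from being multiplied by a power of $L$ in every round.

We analyze the algorithm by induction. Suppose that it has not given up in rounds $1,\dots,s$. We write $v^{(j)},d^{(j)}$ for the vectors $v^K,d^K$ of round $j$. The constants hidden in $\approx$ will not depend on $s$.

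\paragraph{The vector $h$ is nearly Gaussian.}
Earlier rounds depend on $G$ only through the adaptively chosen linear observations $GP_1$ and $G^TP_2$. Given the past, $P_2^\perp GP_1^\perp$ is therefore distributed as $P_2^\perp ZP_1^\perp$. So $G_s$ has the law of $G$, and Lemma \ref{lem:lin} applies conditionally in every round. We draw the model vectors of a round from their conditional law given the past and that round's $(v^k,\omega^k)_k$, using new randomness. They then reveal nothing more about $G$ and can be added to the past.

On side $i$, the model vector $\tilde v_i^K$ of round $j$ equals $\alpha_j\xi_j$. The number $\alpha_j\le CL^6$ is determined before Step 2 of that round, and the $\xi_j$ are independent Gaussian vectors. Adding the errors of the rounds, we get
\begin{equation}\label{eq:hgauss}
h_i\approx\sum_j\alpha_j\xi_j .
\end{equation}

The function $\tau J_i(u,\tau)\xi$ is the degree one component of $H_i(u+\tau\xi)$. Hence $\tau J_i/\sqrt N$ is $2L$-Lipschitz in $(u,\tau)$ for the Frobenius norm. It follows that
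\[
\|u\|,\qquad\|\bar H_i(u,\tau)\|,\qquad\|J_i(u,\tau)\|_F/\sqrt N,\qquad\tr J_i(u,\tau)/N
\]
are $L^C$-Lipschitz for $\rho/2\le\tau^2\le L^2$. At $u=\sum_j\alpha_j\xi_j$ they concentrate simultaneously for all $\alpha$ and $\tau$ in the relevant range, by a net of size $N^{CT}$. Together with (\ref{eq:dual}), (\ref{eq:hermite}) and (\ref{eq:hgauss}), this shows that Step 1 of any round with $\tau_i^2\ge\rho/2$ gives
\begin{equation}\label{eq:moments}
\|\bar z_i\|^2\approx\Psi_i(q_i),\qquad a_i\approx\Psi_i'(q_i),\qquad|\beta_i-\chi_i|\le CL^{-7}.
\end{equation}
In the same way, for any fixed $L^2$-Lipschitz function $\varphi:\R^N\to\R$,
\begin{equation}\label{eq:phi}
\varphi(h_i)\approx\E\varphi(\sqrt{q_i}\,\xi).
\end{equation}

\paragraph{Different rounds are nearly orthogonal.}
Let $e$ be any of the vectors $d^k,v^k$ of round $j\le s$, and let $e'$ be such a vector from an earlier round. We claim that
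\begin{equation}\label{eq:orth}
\ip{e_i}{e_i'}\approx0 .
\end{equation}
Given the past, $\tilde v^k$, $R\tilde v^k$ and $\omega^k$ are centered Gaussian with covariance at most $L^CI/N$. So it is enough to treat $e=r$.

Condition on everything up to Step 1 of round $j-1$. Let $h_i,\tau_i$ be the values in that round, and let $\alpha\xi$ be its model vector $\tilde v_i^K$. The next value of $\tau_i^2$ is $\approx\tau_i^2-\alpha^2$, so we may assume $\tau_i^2-\alpha^2\ge\rho/4$. By Step 4, the vector $r_i$ of round $j$ is $\approx$
\[
\Phi(\xi)=\bar H_i\Big(h_i+\alpha\xi,\sqrt{\tau_i^2-\alpha^2}\Big)-\bar H_i(h_i,\tau_i)-\alpha J_i(h_i,\tau_i)\xi .
\]
This function is $L^C$-Lipschitz, and $\E\Phi=0$ and $\E\nabla\Phi=0$. By Gaussian integration by parts, it is uncorrelated with every affine function of the model variables $(\tilde v^k,\omega^k)_k$ of round $j-1$. The vector $e_i'$ is $\approx$ such an affine function (a constant one if it comes from a still earlier round). Concentration now gives (\ref{eq:orth}).

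By (\ref{eq:orth}) and Lemma \ref{lem:lin}, the Gram matrix of all the vectors $d_i^k$ of rounds $1,\dots,s$ is at least $\kappa^2I/2$. So a vector whose inner products with the earlier $d_i^k$ are all $\approx0$ has projection $\approx0$. In particular,
\begin{equation}\label{eq:proj}
P_ie_i\approx0\quad\mbox{if $P_i$ belongs to round $j$ and $e$ to round $j$ or a later one.}
\end{equation}

\paragraph{A round is a Newton step.}
Mark the values after round $s$ with a plus. We have $h^+=\sum_{j\le s}v^{(j)}$ and $\|z^+-\sum_{j\le s}d^{(j)}\|\le CT\kappa$. By (\ref{eq:linfix}) and (\ref{eq:orth}),
\begin{equation}\label{eq:iso}
\big|\,q_{i'}^+-\|z_i^+\|^2\big|\le CT^2\kappa L^{11}\le\rho/8 .
\end{equation}
On the other hand, Step 4 and Lemma \ref{lem:lin} give $\|z_i^+\|^2\approx\|\bar z_i\|^2+a_i(q_i^+-q_i)$. With (\ref{eq:moments}), this yields
\begin{equation}\label{eq:newton}
\big|\,q_{i'}^+-\Psi_i(q_i)-\Psi_i'(q_i)(q_i^+-q_i)\big|\le\rho/4 .
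\end{equation}
This is Newton's method for the system $q_{i'}=\Psi_i(q_i)$.

Put $u_i=\sigma_i^2-q_i$. By (\ref{eq:end}) and (\ref{eq:newton}),
\begin{equation}\label{eq:u}
u_{i'}^+=\Psi_i'(q_i)u_i^++\nu_i+\rho_i,\qquad
\nu_i=\int_{q_i}^{\sigma_i^2}\big(\Psi_i'(t)-\Psi_i'(q_i)\big)dt,
\end{equation}
where $\rho/2\le\rho_i\le3\rho/2$. The function $\Psi_i'$ is nondecreasing and convex, so
\begin{equation}\label{eq:half}
0\le\nu_i\le\tfrac12\big((1-\theta)\mathcal E_i-\Psi_i'(q_i)\big)u_i .
\end{equation}
We also have $\Psi_1'\Psi_2'\le(1-\theta)^2$ everywhere. Substituting one equation of (\ref{eq:u}) into the other gives $u_i^+\ge\rho/2$. Then (\ref{eq:moments}) applies in round $s+1$, and with (\ref{eq:iso}) it gives (\ref{eq:linhyp}) there. The first round satisfies these conditions for the same reason, since $h=z=0$. This closes the induction: the algorithm does not give up.

To measure progress, take the weights $w_1=1$ and $w_2=\max(\mathcal E_1,L^{-2})$. By (\ref{eq:AT}) and $\mathcal E_i\le L^2$, they lie in $[L^{-2},L^2]$ and satisfy $\mathcal E_iw_i\le w_{i'}$. Let $U=\max_iu_i/w_i$. Choose $i$ so that $i'$ attains $U^+$, and put $t=\Psi_i'(q_i)w_i/w_{i'}\le1-\theta$. From (\ref{eq:u}) and (\ref{eq:half}),
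\[
(1-t)U^+\le\tfrac12(1-t)U+\tfrac32\rho L^2,\qquad\mbox{so}\qquad U^+\le\tfrac12U+\tfrac32L^{-10}.
\]
Initially $U\le L^4$. Hence $U\le4L^{-10}$, and $\tau_i\le2L^{-4}$, both before and after the last round.

\paragraph{Returning to the matrix $G$.}
Let $d=d^{(s)}$, and let $P_i,Z$ belong to round $s$. By (\ref{eq:proj}) and $P_2Z=P_2G_s$,
\[
(G-G_s)d_1\approx P_2Gd_1-P_2G_sd_1 .
\]
Since $G_sd_1=v_2^{K+1}-\beta_2d_2^{K-1}$, the last term is $\approx0$ by (\ref{eq:proj}).

For the other term, let $e=d^k$ belong to a round $j<s$. The matrix $G-G_j$ vanishes when multiplied on the two sides by the complementary projections of round $j$. So (\ref{eq:proj}) gives $\ip{e_2}{Gd_1}\approx\ip{G_j^Te_2}{d_1}$. By (\ref{eq:rec}), $G_j^Te_2$ is a combination of two vectors of round $j$, and this inner product is $\approx0$ by (\ref{eq:orth}). Thus $P_2Gd_1\approx0$.

The other side is symmetric, so $S(G_s)d^{(s)}\approx Sd^{(s)}$. Also $\|d^{(s)}\|\le CL$, by (\ref{eq:linfix}), (\ref{eq:orth}) and $q_i\le L^2$. Summing (\ref{eq:linfix}) over the rounds and using (\ref{eq:moments}), we find that the final values satisfy
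\begin{equation}\label{eq:final}
\|h-(S+\chi)z\|\le CTL^{-6}.
\end{equation}

We can now state the result of this section.

\begin{theorem}\label{thm:fixed}
There are absolute constants $c,C>0$ with the following property. Let $C\le L\le N^c$. Let $F_1,F_2$ be deterministic $L$-Lipschitz maps with $\|F_i(0)\|\le L$. Let $\sigma_i\in[1/L,L]$ and $\chi_i$ be given, and assume (\ref{eq:dual}) and (\ref{eq:AT}). After $O(\log L)$ rounds of evaluations of $F$, the above algorithm outputs $h$ such that, with overwhelming probability,
\[
\|h-(S+\chi)F(h)\|\le1/L .
\]
For any fixed $L^2$-Lipschitz $\varphi:\R^N\to\R$, with overwhelming probability also $|\varphi(h_i)-\E\varphi(\sigma_i\xi)|\le1/L$.
\end{theorem}
\begin{proof}
In the last round $\tau_i\le2L^{-4}$ and $\|v_i^K\|^2\approx u_i-u_i^+\le4L^{-8}$. Step 4 then gives $\|z-H(h)\|\le CL^{-3}$. The definition of $H$ and $\|h_i\|\le L$ give $\|H(h)-F(h)\|\le CL^{-3}$. Since $\|S+\chi\|\le2L$, the first claim follows from (\ref{eq:final}). The second follows from (\ref{eq:phi}) and $|\sigma_i-\sqrt{q_i}|\le2L^{-4}$.
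\end{proof}

\section{Random linearly constrained programs}\label{sec:programs}

We now let $G$ be the $m\times n$ matrix obtained by stacking $A$ and $B$. When Theorem \ref{thm:fixed} is applied, $G$ is completed to an $N\times N$ matrix with new independent entries.

\subsection{Convex objectives}

We treat the general saddle point problem
\begin{equation}\label{eq:saddle}
\min_{x\in\R^n}\max_{y\in\R^m}\ f(x)+\ip{y}{Gx}-g(y),
\end{equation}
where $f$ and $g$ are deterministic, closed, proper and convex. Program (\ref{eq:prog}) is the case where $g(\nu,\lambda)=\ip a\nu+\ip b\lambda$ for $\lambda\ge0$, and $g=+\infty$ otherwise.

Suppose that $\|G\|\le3$ and that there is a saddle point $z^*=(x^*,y^*)$ of norm at most one. Then each of $f$ and $g$ has a subgradient of norm at most $3$ at some point of the unit ball. This is a deterministic property of $f$ and $g$, and we may assume it.

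Put $\eta=\epsilon/10$. For $\chi_1\ge0$ let $F_1(h)=(x,\eta^2,0,\dots,0)\in\R^N$, where
\[
x=\arg\min_{x}\Big(f(x)+\frac{\chi_1+\eta}2\|x\|^2-\sum_{j\le n}h_jx_j\Big).
\]
Define $F_2$ in the same way from $g$ and $\chi_2$. The extra coordinate $\eta^2$ keeps the norms away from zero. Monotonicity of the subdifferential gives
\begin{equation}\label{eq:firm}
(\chi_i+\eta)\|F_i(h)-F_i(h')\|^2\le\ip{h-h'}{F_i(h)-F_i(h')} .
\end{equation}
So $F_i$ is $(\chi_i+\eta)^{-1}$-Lipschitz, and the assumed property gives $\|F_i(0)\|\le4/\eta$.

We next solve the scalar equations. On the box $\sigma_i\in[\eta^2,17\eta^{-4}]$, $\chi_i\in[0,1/\eta]$, consider the continuous self-map
\[
\sigma_{i'}\leftarrow\min\Big(17\eta^{-4},\sqrt{\E\|F_i(\sigma_i\xi)\|^2}\Big),\qquad
\chi_{i'}\leftarrow\frac{\E\ip{\xi}{F_i(\sigma_i\xi)}}{\sigma_i}=\frac1N\E\tr\nabla F_i(\sigma_i\xi).
\]
Brouwer's theorem gives a fixed point. There, (\ref{eq:firm}) with $h'=0$ yields
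\[
\sigma_{i'}\le4/\eta+k_i\sigma_i,\qquad k_i=\sqrt{\chi_{i'}/(\chi_i+\eta)} .
\]
Since $k_i\le1/\eta$ and $k_1k_2\le1/(1+\eta^2)$, we get $\sigma_i\le16\eta^{-4}$. The truncation is thus inactive, and the equations in (\ref{eq:dual}) hold exactly.

Take $L=\lceil C\eta^{-4}\rceil$. Changing $\chi_i$ by $\delta$ changes $F_i(h)$ by at most $|\delta|\,\|F_i(h)\|/\eta$. The expectations above are therefore $L^C$-Lipschitz on the box. One round of sampling on a grid with $L^C$ points finds scalars that satisfy (\ref{eq:dual}).

Stability is automatic. By (\ref{eq:firm}), $(\chi_i+\eta)\|\nabla F_i\|_F^2\le\tr\nabla F_i$ almost everywhere. With (\ref{eq:dual}), this gives
\[
\mathcal E_i\le\frac{\chi_{i'}+\eta}{\chi_i+\eta},\qquad\mbox{so}\qquad\mathcal E_1\mathcal E_2\le1 .
\]
All hypotheses of Theorem \ref{thm:fixed} now hold, and we reach our main result.

\begin{theorem}\label{thm:convex}
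There is an absolute constant $c>0$ and a randomized algorithm with the following property. Let $f,g$ be deterministic closed proper convex functions, let $G$ have independent $\mathcal N(0,1/N)$ entries, and let $N^{-c}\le\epsilon\le1/2$. The algorithm uses $O(\log1/\epsilon)$ rounds of proximal evaluations of $f$ and $g$. With overwhelming probability, if (\ref{eq:saddle}) has a saddle point of norm at most one, the algorithm returns $z=(x,y)$, $p\in\partial f(x)$ and $p'\in\partial g(y)$ with
\begin{equation}\label{eq:kkt}
\|z\|\le3,\qquad\|(p+G^Ty,\;p'-Gx)\|\le\epsilon .
\end{equation}
For program (\ref{eq:prog}), with optimal value $f^*$, this implies
\[
\|Ax-a\|^2+\|(Bx-b)_+\|^2\le\epsilon^2,\qquad|f(x)-f^*|\le7\epsilon .
\]
\end{theorem}
\begin{proof}
Take $h$ from Theorem \ref{thm:fixed}, and read $x,y$ from $F(h)$. The first $n$ coordinates of $h_1$ equal $p+(\chi_1+\eta)x$ with $p\in\partial f(x)$, and similarly for $h_2$ and $p'$. Let $e=(p+G^Ty,p'-Gx)$. Removing the extra coordinates from the fixed point equation gives
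\[
\|e+\eta z\|\le1/L+5\eta^2\le\eta .
\]
By monotonicity, $\ip{e}{z-z^*}\ge0$. Hence $\eta\|z-z^*\|^2\le\ip{e+\eta z-\eta z^*}{z-z^*}$, and so $\|z-z^*\|\le2$. Thus $\|z\|\le3$ and $\|e\|\le4\eta\le\epsilon$.

For (\ref{eq:prog}) we have $p'=(a,b-s)$ with $s\ge0$, and $\ip y{p'}=g(y)\ge\ip y{Gx^*}$. The bound on the constraints follows at once. By convexity,
\[
f(x)-f^*\le\ip p{x-x^*}\le4\epsilon-\ip y{Gx-Gx^*}\le7\epsilon .
\]
Finally, $f(x)-f^*\ge-\epsilon$, because $x^*$ minimizes the Lagrangian at $y^*$ and $\|y^*\|\le1$.
\end{proof}

\noindent{\bf Remark:} The bound on the saddle point only fixes the units. A known bound $D\ge1$ is handled by rescaling, with $\epsilon/D$ in place of $\epsilon$ (so we need $\epsilon/D\ge N^{-c}$). Such a bound is automatic when $f$ and $g$ have bounded domains. For linear objectives, for the $\ell_1$ norm, and for the examples on the unit ball in \cite{Sto}, the proximal map has depth $O(\log N)$. The whole algorithm then has depth $O(\log^3N)$.

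\subsection{Non-convex objectives}

Convexity was used above to produce a stable solution of the random dual. If such a solution is available, convexity can be dropped. Consider
\begin{equation}\label{eq:nonconvex}
\min f(x)\quad\mbox{subject to}\quad Ax=0,\quad Bx\le0,\quad\|x\|=1 .
\end{equation}
Put $\alpha=(m_1+m_2/2)/N$, and in this subsection let $\xi\sim\mathcal N(0,I_n/N)$. The auxiliary program of \cite{Sto} replaces the $m$ random constraints by the single constraint $\ip\xi x\ge\sqrt\alpha$. Let $X:\R^n\to\R^n$ be a candidate solution map for it, with
\begin{equation}\label{eq:X}
\E\|X(\xi)\|^2=1,\qquad\E\ip\xi{X(\xi)}=\sqrt\alpha,\qquad\E\|\nabla X(\xi)\|_F^2\le N .
\end{equation}
The last condition is the analogue of the replicon condition used in \cite{VDR}.

\begin{theorem}\label{thm:nonconvex}
Let $C\le L\le N^c$ and $\alpha\ge1/L$. Let $f$ and $X$ be deterministic and $L$-Lipschitz on $\R^n$, and assume (\ref{eq:X}). In $O(\log L)$ rounds of evaluations of $X$ one finds, with overwhelming probability, a point $x$ such that
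\[
\big|\|x\|-1\big|,\quad\|Ax\|,\quad\|(Bx)_+\|,\quad|f(x)-\E f(X(\xi))|
\]
are all at most $1/L$. Suppose in addition that, for some $\mu\in[0,L]$ and $\delta\ge0$,
\[
\E\big[f(X(\xi))-\mu\ip\xi{X(\xi)}\big]\le\E\min_{\|u\|=1}\big[f(u)-\mu\ip\xi u\big]+\delta .
\]
Then, with overwhelming probability, $f(x)$ exceeds the global minimum of (\ref{eq:nonconvex}) by at most $\delta+2/L$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the projection onto the cone $\mathcal C=\R^{m_1}\times\R_+^{m_2}\times\{0\}\subset\R^N$. Take $F_1=X$, acting on the first $n$ coordinates and padded with zeros, and $F_2=\Pi/\sqrt\alpha$. Then (\ref{eq:dual}) holds with $\sigma_i=1$ and $\chi_i=\sqrt\alpha$. Moreover $\mathcal E_1\le1=\mathcal E_2$.

Apply Theorem \ref{thm:fixed} with $2L$ in place of $L$, and read $x$ from $F_1(h_1)$. The second half of the fixed point equation says that $Gx$ is within $1/(2L)$ of $h_2-\Pi h_2$. That vector lies in the polar cone of $\mathcal C$, which gives the bounds on $Ax$ and $Bx$. The other two bounds follow by taking $\varphi=\|X\|$ and $\varphi=f\circ X$.

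For the last claim we use the lower bound of \cite{Sto}. The minimum in (\ref{eq:nonconvex}) is at least
\[
V=\min_{\|u\|=1}\ \max_{y\in\mathcal C,\,\|y\|=\mu}\big(f(u)+\ip y{Gu}\big).
\]
Let $\zeta$ be a Gaussian vector in $\R^N$. Gordon's inequality \cite{Gor} gives
\[
\E V\ge\E\min_{\|u\|=1}\big[f(u)-\mu\ip\xi u\big]+\E\max_{y\in\mathcal C,\,\|y\|=\mu}\ip\zeta y .
\]
The last term is $\approx\mu\sqrt\alpha$, and $V\approx\E V$. By (\ref{eq:X}), $V\ge\E f(X(\xi))-\delta-1/L$.
\end{proof}

\section{An example: a non-random matrix}\label{sec:example}

One might suspect that polynomially many simultaneous proximal evaluations make every convex problem easy. We show that they do not, by the hidden chain argument of \cite{Nem} with the alternating split of \cite{WS}.

Take $m=n$ and $G=I$ in (\ref{eq:saddle}). Let $n^{-1/4}\le\epsilon\le1/100$, $k=\lfloor\epsilon^{-2/3}/10\rfloor$ and $\gamma=(k+1)^{-1/2}$. Draw uniformly random orthonormal vectors $u_0,\dots,u_k$, and consider the constraints
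\[
(0):\ \ip{u_0}x\ge\gamma,\qquad\qquad(j):\ \ip{u_j}x\ge\ip{u_{j-1}}x-\epsilon\quad(1\le j\le k).
\]
Let $\mathcal K_0$ and $\mathcal K_1$ be the subsets of the unit ball that satisfy the even and the odd constraints, respectively. Let $f$ be the indicator function of $\mathcal K_0$, and let $g$ be the support function of $\mathcal K_1$. Then $(\gamma\sum_ju_j,0)$ is a saddle point of norm one. By Moreau's identity, each proximal evaluation amounts to a projection onto $\mathcal K_0$ or $\mathcal K_1$.

If (\ref{eq:kkt}) holds, then $x\in\mathcal K_0$ is within $\epsilon$ of $p'\in\mathcal K_1$. Following the chain gives
\begin{equation}\label{eq:chain}
\ip{u_k}x\ge\gamma-3k\epsilon\ge\gamma/2>\epsilon/2 .
\end{equation}

Now answer the queries of round $s$ using only the constraints $j\le2s$. Each answer lies in the unit ball. Because the constraints alternate, it is determined by the algorithm's coins and by vectors $u_l$ that precede all vectors in the omitted constraints of the set in question. Each vector in those omitted constraints therefore has inner product at most $\epsilon/2$ in absolute value with the answer, except with probability $2e^{-(n-k)\epsilon^2/8}\le2e^{-\sqrt n/16}$. In that case the omitted constraints hold, and the answer is the true projection.

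\begin{theorem}\label{thm:lower}
Let $G=I_n$ with $n$ large, and let $n^{-1/4}\le\epsilon\le1/100$. Consider a randomized algorithm that makes at most $e^{n^{1/4}}$ proximal evaluations. Suppose that it achieves (\ref{eq:kkt}) with probability at least $1/2$ for all closed proper convex $f,g$ that have a saddle point of norm at most one. Then it needs $\Omega(\epsilon^{-2/3})$ rounds.
\end{theorem}
\begin{proof}
By a union bound, the truncated answers all equal the true ones with probability $1-o(1)$. With fewer than $k/2$ rounds, the output of the truncated run is determined by the coins and $u_0,\dots,u_{k-1}$. It then lies in the unit ball and satisfies (\ref{eq:chain}) with probability $o(1)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We studied the parallel complexity of programs with Gaussian linear constraints. For every convex objective with a bounded primal-dual solution, and for $\epsilon\ge N^{-c}$, the full program costs $O(\log1/\epsilon)$ rounds of the operation that solves its random dual. In the worst case the number of rounds is a power of $1/\epsilon$. Two facts account for the difference. Convexity makes the random dual stable. Stability, through (\ref{eq:half}), makes a Gaussian linearization remove half of the remaining variance.

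The results have limits. The constant $c$ is small and we did not optimize it. Our proof does not reach accuracies below $N^{-c}$, so it gives neither exact feasibility nor exact solutions. The total work is polynomial but large, mainly because the averaged Jacobians are estimated by sampling. We also treated Gaussian matrices only. We leave open whether polylogarithmically many rounds suffice for every convex objective at every inverse polynomial accuracy, and which other regularly random ensembles admit the same reduction.

\end{document}
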